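\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\thesection}{\Roman{section}}

\title{On the entropy gained at each step by sums of\\ iid discrete random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For iid discrete real random variables of finite entropy, with no moment assumption, we prove that the $N$-th summand raises the Shannon entropy $H$ of the sum by at least $\frac{\rho(m)}{2(N+m)}$, for all $N\geq1$ and $m>0$. Here $\rho(m)$ is an effective rank, which increases with $m$ to the incommensurability rank $r\leq\infty$ of Castellano and Sekatski. When the atoms are affinely independent over $\Q$, the bound with $m=N$ is tight within a factor $4$, whatever $N$ and the probabilities are. For $1\leq r<\infty$ we also compute the limit of $H-\frac r2\log N$, which may be infinite, and characterize the laws for which $H\sim\frac r2\log N$.
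\end{abstract}

\section{Introduction and background}

Consider a discrete real random variable $X$ with set of atoms $\chi$ and probabilities $p_x=\Pr(X=x)>0$. Let $T_N=X_1+\dots+X_N$ be a sum of independent and identically distributed (iid) copies of $X$, with $T_0=0$. Logarithms are natural. Throughout, $X$ is not deterministic and has finite Shannon entropy $H(X)$. (If $H(X)=\infty$, then $H(T_N)=\infty$ for all $N\geq1$.) No moments are assumed. Our aim is a lower bound, valid at every $N$, on the increment
\[
\Delta_N:=H(T_N)-H(T_{N-1}),
\]
and hence on $H(T_N)$ itself.

For summands with a density and finite variance, the corresponding questions about differential entropy are well understood. Barron~\cite{Barron} found the asymptotics, and Artstein, Ball, Barthe and Naor~\cite{ABBN} showed that the $N$-th summand adds at least $\frac12\log\frac N{N-1}$; see also~\cite{MB}. For a lattice variable of maximal span $h$ and finite variance, one has $H(T_N)=\frac12\log(2\pi eN\Var(X)/h^2)+o(1)$~\cite{Takano,GK}. Beyond lattices, the growth depends on the rational relations between the atoms.

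\begin{defn}\label{def:rank}
The {\bf rank} of a set $A\subset\R$ is $r(A):=\dim_\Q{\rm span}_\Q(A-A)\in\{0,1,\dots,\infty\}$, with $r(\emptyset)=0$. We put $r(X):=r(\chi)$. Numbers $x_0,x_1,\dots$ are {\bf affinely independent} if the differences $x_j-x_0$, $j\geq1$, are linearly independent over $\Q$.
\end{defn}

This rank coincides with the incommensurability rank of Castellano and Sekatski (Appendix~\ref{app:rank}). Their main result is the one we improve.

\begin{thm}[{\cite[Theorem 9 and Corollary 12]{CS}}]\label{th:CS}
If $X$ has finite variance and finite rank $r$, then
\[
H(T_N)\geq\frac r2\log(2\pi e\lambda_1N)-o(1)\qquad(N\to\infty),
\]
where $\lambda_1>0$ is computed explicitly from a choice of $r$ incommensurable lattice subsets of $\chi$.
\end{thm}

The error term here depends on the law in an unspecified way, so the theorem gives no bound at a prescribed $N$. In infinite rank, applying the results of~\cite{CS} to finite subsets of $\chi$ shows that $H(T_N)/\log N\to\infty$, but gives no rate. Our main result, Theorem~\ref{th:main}, is the inequality
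\begin{equation}\label{eq:goal}
\Delta_N\geq\frac{\rho(m)}{2(N+m)}\qquad\text{for all }N\geq1,\ m>0.
\end{equation}
The effective rank $\rho(m)$ counts the independent directions of $\chi$, with a discount for those of probability below $1/m$. In finite rank it equals $r$ for large $m$, and summing~\eqref{eq:goal} recovers the term $\frac r2\log N$. For affinely independent atoms, finitely or infinitely many, \eqref{eq:goal} determines every increment within a factor $4$, and its constant $2$ cannot be lowered (Theorem~\ref{th:tight}).

For every law of finite rank we then replace $\lambda_1$ by the exact constant, which may be infinite (Theorem~\ref{th:limit}). We also find the necessary and sufficient condition for $H(T_N)\sim\frac r2\log N$ (Theorem~\ref{th:scaling}), which settles the question of tightness in the scaling raised in the conclusion of~\cite{CS}. The upper bound $\frac{2r-1}2\log N+O(1)$ suggested there fails, even for bounded variables of rank one (Appendix~\ref{app:examples}).

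The closest earlier work on discrete increments concerns summands of large entropy. Tao~\cite{Tao10} proved that $\Delta_2\geq\frac12\log2-o(1)$ as $H(X)\to\infty$, and Wang~\cite{Wang} extended this to summands with different laws. A bound on $\Delta_2$ for all integer-valued laws is given in~\cite{HAT}. Tao also conjectured that $\Delta_N\geq\frac12\log\frac N{N-1}-o(1)$ for fixed $N\geq 2$ as $H(X)\to\infty$. The log-concave case was proved in~\cite{Gav}, and a proof of the general case is reported in~\cite[Sec.~1.2]{EGK}. Versions on $\Z^d$ with coefficient $d/2$ appear in~\cite{FGR,EGK}, under regularity and isotropy assumptions and with errors depending on $d$. In~\eqref{eq:goal} the entropy of $X$ need not be large, and no constant depends on the dimension. The general principle that slow growth under addition forces low dimension is familiar from additive combinatorics; see~\cite{GMT,GGMT} for small doubling and~\cite{Tao17,Blachar} for convolution powers.

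We close this section with the three known results on which the proofs rest. Write $D(\cdot\|\cdot)$ for relative entropy, $\gamma$ for the standard normal law, and $Q:(0,1)\to\R$ for its quantile function.

\begin{thm}[Talagrand~\cite{Tal}]\label{th:Tal}
If a law $\nu$ on $\R$ has quantile function $Q_\nu$, then $\int_0^1(Q_\nu-Q)^2\leq2D(\nu\|\gamma)$.
\end{thm}

\begin{thm}[{Efron--Stein~\cite{ES}, \cite[Theorem 3.1]{BLM}}]\label{th:ES}
Let $W,W_1,\dots,W_N$ be square-integrable functions of independent variables $X_1,\dots,X_N$, where $W_i$ does not depend on $X_i$. Then $\Var(W)\leq\sum_i\E(W-W_i)^2$.
\end{thm}

\begin{thm}[{Local limit theorem~\cite[Theorem 22.1]{BR}}]\label{th:LLT}
Let $S_N$ be a sum of $N$ iid copies of a square-integrable vector $\xi\in\Z^r$, and suppose that the differences of the atoms of $\xi$ generate $\Z^r$. Let $\varphi_\Sigma$ be the centered normal density with covariance $\Sigma=\Cov(\xi)$. Then
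\[
\sup_{z\in\Z^r}\Big|N^{r/2}\Pr(S_N=z)-\varphi_\Sigma\Big(\frac{z-N\E\xi}{\sqrt N}\Big)\Big|\longrightarrow0 .
\]
\end{thm}

We also use the Gaussian and geometric maximum-entropy bounds for an integer-valued $Y$,
\begin{equation}\label{eq:maxent}
H(Y)\leq\tfrac12\log\big(2\pi e(\Var(Y)+\tfrac1{12})\big),\qquad H(Y)\leq(1+\mu)\log(1+\mu)-\mu\log\mu,
\end{equation}
the second of which requires $Y\geq0$ and $\E Y\leq\mu$.

\section{Normal scores and a first bound on the increments}

In this section we show that $\Delta_N$ is large if the law of $T_N$ overlaps its own translates in many independent directions. To each direction we attach an approximately normal function of $T_N$. Theorems~\ref{th:Tal} and~\ref{th:ES} bound the total variance of these functions from above, and the overlaps bound it from below.

Several ingredients have precedents. Leave-one-out variance inequalities are central to~\cite{ABBN,MB}, and Rioul~\cite{Rioul} proved the entropy power inequality by transport from a Gaussian. Transporting one coordinate at a time goes back to Knothe~\cite{Knothe}; it is used in~\cite{Tal} and, on $\Z^d$, in~\cite{Slomka}.

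We start with a single direction.

\begin{defn}
For a probability mass function (pmf) $a$ on $\Z$, let $F_n=\sum_{i\leq n}a_i$ and $I_n^a=(F_{n-1},F_n)$. The {\bf normal score} $\psi_a(n)$ is the average of $Q$ over $I^a_n$, with $\psi_a(n)=0$ if $a_n=0$.
\end{defn}

\begin{lem}\label{lem:score}
Let $a,b$ be pmfs on $\Z$ with $D(b\|a)<\infty$. Then $\sum_na_n\psi_a(n)=0$, and
\begin{gather}
\sum_nb_n\big(\psi_a(n)-\psi_b(n)\big)^2\leq2D(b\|a),\label{eq:transport}\\
\Big(\sum_n\sqrt{a_na_{n+1}}\Big)^2\leq\sum_na_n\psi_a(n)^2\leq1.\label{eq:variance}
\end{gather}
\end{lem}

\begin{proof}
The intervals $I^a_n$ partition $(0,1)$ up to a countable set. Since $\int Q=0$ and $\int Q^2=1$, the mean of the score is zero, and Jensen's inequality gives the upper bound in~\eqref{eq:variance}.

For~\eqref{eq:transport}, note that $b_n>0$ implies $a_n>0$. Let $\sigma$ map each non-empty $I_n^b$ affinely and increasingly onto $I_n^a$. Then $\sigma$ is increasing, and for $U$ uniform on $(0,1)$ the variable $\sigma(U)$ has density $b_n/a_n$ on $I_n^a$. The law $\nu$ of $Q(\sigma(U))$ therefore has quantile function $Q\circ\sigma$ almost everywhere, and $D(\nu\|\gamma)=D(b\|a)$. The average of $Q\circ\sigma-Q$ over a non-empty $I_n^b$ is $\psi_a(n)-\psi_b(n)$. Jensen's inequality and Theorem~\ref{th:Tal} give~\eqref{eq:transport}.

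It remains to prove the lower bound in~\eqref{eq:variance}. Put $G(u)=\int_u^1Q$, which is the standard normal density evaluated at $Q(u)$. Then $Q'=1/G$, and $G$ is concave because $G'=-Q$. Let $\bar Q$ be the non-decreasing step function equal to $\psi_a(n)$ on $I_n^a$, and let $S$ be a finite set of integers $n$ with $a_na_{n+1}>0$. The function
\[
\bar Q-\sum_{n\in S}\big(\psi_a(n+1)-\psi_a(n)\big)\mathbf 1_{(F_n,1)}
\]
is still non-decreasing and square-integrable, so its integral against $Q$ is non-negative. Hence
\begin{equation}\label{eq:jumps}
\sum_na_n\psi_a(n)^2=\int_0^1\bar QQ\geq\sum_{n\in S}G(F_n)\big(\psi_a(n+1)-\psi_a(n)\big).
\end{equation}
Fix $n\in S$ and write $u=F_n$, $x=a_n$, $y=a_{n+1}$. We have
\begin{align*}
\psi_a(n+1)-\psi_a(n)&=\int_0^1\big(Q(u+ty)-Q(u-tx)\big)\,dt\\
&=\int_0^1\int_0^t\Big(\frac y{G(u+sy)}+\frac x{G(u-sx)}\Big)\,ds\,dt .
\end{align*}
By the inequality between arithmetic and harmonic means, followed by the concavity of $G$, the last integrand is at least
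\[
\frac{4xy}{xG(u+sy)+yG(u-sx)}\geq\frac{4xy}{(x+y)G(u)} .
\]
Thus the $n$-th term on the right of~\eqref{eq:jumps} is at least $2xy/(x+y)$. Taking the supremum over $S$, and reading $0/0$ as $0$, we obtain
\[
\sum_na_n\psi_a(n)^2\geq\sum_n\frac{2a_na_{n+1}}{a_n+a_{n+1}}\geq\Big(\sum_n\sqrt{a_na_{n+1}}\Big)^2 .
\]
The last step is the Cauchy--Schwarz inequality, with $\sum_n(a_n+a_{n+1})/2=1$.
\end{proof}

To treat several directions, let $f$ be the pmf of $T_N$ and define its overlap with the translate by $u\in\R$ as
\[
\beta_N(u):=\sum_z\sqrt{f(z)f(z+u)} .
\]

\begin{thm}\label{th:overlap}
If $u_1,\dots,u_k\in\R$ are linearly independent over $\Q$, then for every $N\geq1$
\[
\sum_{j=1}^k\beta_N(u_j)^2\leq2N\Delta_N .
\]
\end{thm}

\begin{proof}
Let $L_0=\{0\}$ and $L_j=\Z u_1+\dots+\Z u_j$. By linear independence, a coset $C=c+L_j$ is the disjoint union of the layers $c+nu_j+L_{j-1}$, $n\in\Z$. For any pmf $g$ on $\R$ with $g(C)>0$, let $g_C(n)$ be the conditional probability of the $n$-th layer given $C$, and set
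\[
\Psi_j^g(z):=\psi_{g_C}(n)\qquad\text{for $z$ in the $n$-th layer of $C$}.
\]
Put $\Psi_j^g=0$ on cosets of mass zero. A different choice of $c\in C$ shifts the labels $n$ and the pmf $g_C$ together, and leaves $\Psi_j^g$ unchanged. Consequently the translate $g^x:=g(\cdot-x)$ satisfies
\begin{equation}\label{eq:covariant}
\Psi_j^{g^x}(z+x)=\Psi_j^g(z).
\end{equation}

We first bound the variances from below. By Lemma~\ref{lem:score}, applied in each coset $C$ of $L_j$, the variable $\Psi_j^f(T_N)$ is centered and square-integrable, and
\begin{align}
\Var\big(\Psi_j^f(T_N)\big)&\geq\sum_Cf(C)\Big(\sum_n\sqrt{f_C(n)f_C(n+1)}\Big)^2\nonumber\\
&\geq\Big(\sum_{E\in\R/L_{j-1}}\sqrt{f(E)f(E+u_j)}\Big)^2\geq\beta_N(u_j)^2.\label{eq:lower}
\end{align}
The second inequality is Jensen's. The third is Cauchy--Schwarz inside each layer $E$.

Next, let $g$ be a pmf with $D(g\|f)<\infty$, and let $d_j$ be the relative entropy between the images of $g$ and $f$ in $\R/L_j$. The chain rule gives $d_{j-1}-d_j=\sum_{C\in\R/L_j}g(C)D(g_C\|f_C)$. Applying~\eqref{eq:transport} in each coset and summing, we find
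\begin{equation}\label{eq:multi}
\sum_{j=1}^k\sum_zg(z)\big(\Psi_j^f(z)-\Psi_j^g(z)\big)^2\leq2(d_0-d_k)\leq2D(g\|f).
\end{equation}

From now on $g$ denotes the pmf of $T_{N-1}$. Conditionally on $X_i=x$, the sum $T_N$ has pmf $g^x$. Put $D_x:=D(g^x\|f)$ for $x\in\chi$. This is finite because $f\geq p_xg^x$, and its mean is a mutual information:
\begin{equation}\label{eq:info}
\sum_xp_xD_x=I(X_N;T_N)=H(T_N)-H(T_{N-1})=\Delta_N .
\end{equation}
For each $j$, apply Theorem~\ref{th:ES} with $W=\Psi_j^f(T_N)$ and $W_i=\Psi_j^g(T_N-X_i)$. On the event $X_i=x$ we have $W_i=\Psi_j^{g^x}(T_N)$ by~\eqref{eq:covariant}. Using~\eqref{eq:multi} for $g^x$, and then~\eqref{eq:info}, we get
\[
\sum_{j=1}^k\Var\big(\Psi_j^f(T_N)\big)\leq N\sum_xp_x\sum_{j=1}^k\sum_zg^x(z)\big(\Psi_j^f(z)-\Psi_j^{g^x}(z)\big)^2\leq2N\Delta_N .
\]
Together with~\eqref{eq:lower}, this proves the theorem.
\end{proof}

\section{Effective rank and the main result}

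Theorem~\ref{th:overlap} still involves the law of $T_N$, whereas we want a bound in terms of $X$ alone. The rank cannot serve at a fixed $N$, since atoms of very small probability can make it arbitrarily large. We therefore allow atoms to be discarded, at a cost proportional to their probability.

\begin{defn}\label{def:eff}
For $s,m>0$ let
\[
\kappa(s):=\inf_{A\subset\chi}\big\{r(A)+s\Pr(X\notin A)\big\},\qquad\rho(m):=\int_0^1\kappa(m/t)\,dt .
\]
We call $\rho(m)$ the {\bf effective rank} of $X$ at scale $m$.
\end{defn}

Both functions are non-decreasing, and $\kappa(m)\leq\rho(m)\leq r(X)$. The next lemma estimates $\rho$ by means of the function
\[
\eta(u):=\int_0^1\min(1,u/t)\,dt=\begin{cases}u\log(e/u),&0<u\leq1,\\1,&u\geq1.\end{cases}
\]

\begin{lem}\label{lem:eff}
Let $x_0,x_1,\dots$ be finitely or infinitely many affinely independent atoms, with probabilities $p_0\geq p_1\geq\dots$. Then
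\[
\rho(m)\geq\sum_{j\geq1}\eta(mp_j),
\]
with equality if $X$ has no other atoms. In particular $\rho(m)\to r(X)$ as $m\to\infty$, and in finite rank $\rho(m)=r(X)$ for all large $m$.
\end{lem}

\begin{proof}
Given $A\subset\chi$, let $J=\{j:x_j\in A\}$. Pick $i\in J$, or $i=0$ if $J$ is empty. Then $r(A)\geq|J\setminus\{i\}|$ and $\Pr(X\notin A)\geq\sum_{j\notin J}p_j$, so
\[
r(A)+s\Pr(X\notin A)\geq\sum_{j\neq i}\min(1,sp_j)\geq\sum_{j\geq1}\min(1,sp_j).
\]
If there are no other atoms, equality holds for $A=\{x_0\}\cup\{x_j:sp_j\geq1\}$. Now put $s=m/t$ and integrate over $t$. The last assertions follow by choosing $k+1$ affinely independent atoms, for any finite $k\leq r(X)$, and taking $m\geq1/p_k$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Let $X$ be a discrete real random variable of finite entropy and of any rank. For all integers $N\geq1$ and all real $m>0$,
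\begin{equation}\label{eq:main}
H(T_N)-H(T_{N-1})\geq\frac{\rho(m)}{2(N+m)} .
\end{equation}
\end{thm}

\begin{proof}
Keep the notation $f,g,D_x$ of~\eqref{eq:info}, and give each atom the weight $w_x:=e^{-2D_x}\in(0,1]$. For $x,y\in\chi$, Jensen's inequality yields
\[
\beta_N(x-y)\geq\sum_{z:\,g(z)>0}g(z)\sqrt{\frac{f(z+x)}{g(z)}\,\frac{f(z+y)}{g(z)}}\geq e^{-(D_x+D_y)/2},
\]
and therefore
\begin{equation}\label{eq:weights}
\beta_N(x-y)^2\geq\min(w_x,w_y).
\end{equation}
We will use the level sets $A_t:=\{x\in\chi:w_x\geq t\}$, $0<t<1$, in the definition of $\kappa$.

To bound their ranks, take a finite non-empty $B\subset\chi$ and list its elements by non-increasing weight. Keep an element if it is not in the rational affine hull of the preceding ones. The elements kept, $x_0,\dots,x_k$, are affinely independent. Since $B\cap A_t$ is an initial segment of the list,
\[
r(B\cap A_t)=\#\{1\leq j\leq k:w_{x_j}\geq t\}.
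\]
By~\eqref{eq:weights} and Theorem~\ref{th:overlap},
\[
\int_0^1r(B\cap A_t)\,dt=\sum_{j=1}^kw_{x_j}\leq\sum_{j=1}^k\beta_N(x_j-x_0)^2\leq2N\Delta_N .
\]
Letting $B$ increase to $\chi$, monotone convergence gives $\int_0^1r(A_t)\,dt\leq2N\Delta_N$.

The probability outside the level sets is controlled by~\eqref{eq:info}:
\[
\int_0^1\Pr(X\notin A_t)\,\frac{dt}t=\sum_xp_x\log\frac1{w_x}=2\Delta_N .
\]
Combining the two estimates, we conclude that
\[
\rho(m)\leq\int_0^1\Big(r(A_t)+\frac mt\Pr(X\notin A_t)\Big)\,dt\leq2(N+m)\Delta_N .\qedhere
\]
\end{proof}

Summing the increments gives bounds on the entropy with no error term.

\begin{cor}\label{cor:sum}
Let $X$ have finite entropy.
\begin{enumerate}
\item For every $m>0$, the sequence $H(T_N)-\frac{\rho(m)}2\log(N+m+1)$, $N\geq0$, is non-decreasing.
\item If $X$ has $k+1$ affinely independent atoms, each of probability at least $p$, then for all $N\geq1$
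\[
\Delta_N\geq\frac k{2(N+1/p)},\qquad H(T_N)\geq\frac k2\log\Big(1+\frac{pN}{1+p}\Big).
\]
In particular $\liminf_NN\Delta_N\geq r(X)/2$, also when $r(X)=\infty$.
\item For all $N\geq1$ we have $H(T_N)\geq\frac14\sum_{n=1}^N\rho(n)/n$.
\end{enumerate}
\end{cor}

\begin{proof}
The first point follows from~\eqref{eq:main} and $\log\frac{N+m+1}{N+m}\leq\frac1{N+m}$. For the second, take $m=1/p$, so that $\rho(m)\geq k$ by Lemma~\ref{lem:eff}, and use~\eqref{eq:main} and the first point. For the third, take $m=n$ in the bound on $\Delta_n$.
\end{proof}

The next theorem shows that the effective rank gives the true order of growth when there are no relations between the atoms.

\begin{thm}\label{th:tight}
Let $X$ have finite entropy and at least two atoms, and suppose that its atoms are affinely independent. Then for every $N\geq1$
\begin{equation}\label{eq:twosided}
\frac{\rho(N)}{4N}\leq\Delta_N\leq\frac{\rho(N)}N .
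\end{equation}
If moreover $\rho(2m)/\rho(m)\to1$ as $m\to\infty$, then $\Delta_N\sim\rho(N)/(2N)$. In particular, the constant $2$ in~\eqref{eq:main} cannot be lowered.
\end{thm}

\begin{proof}
The lower bound is~\eqref{eq:main} with $m=N$; that inequality also shows that $\rho$ is finite. Order the atoms $x_j$ so that $p_0\geq p_1\geq\dots$. Let $n_j$ be the number of summands equal to $x_j$, and put $\mu_j=Np_j$. By affine independence, $T_N$ and the vector $(n_j)$ determine each other, so $\Pr(X_N=x_j\mid T_N)=n_j/N$. It follows that
\[
N\Delta_N=N\,I(X_N;T_N)=\sum_{j\geq0}E_j,\qquad E_j:=\E\Big[n_j\log\frac{n_j}{\mu_j}\Big].
\]
If $n_j'$ is binomial with parameters $N-1$ and $p_j$, then by Jensen's inequality
\[
E_j=\mu_j\,\E\log\frac{1+n_j'}{\mu_j}\leq\mu_j\log\frac{1+\mu_j-p_j}{\mu_j}\leq1-p_j .
\]
For $\mu_j\leq1$, the first of these upper bounds is also at most $\mu_j\log(1/\mu_j)+\mu_j-p_j$. Thus in all cases
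\begin{equation}\label{eq:Ej}
E_j+p_j\leq\eta(\mu_j).
\end{equation}
Since $E_0\leq1-p_0=\sum_{j\geq1}p_j$, we obtain $N\Delta_N\leq\sum_{j\geq1}\eta(\mu_j)=\rho(N)$, by Lemma~\ref{lem:eff}.

Now suppose that $\rho(2m)/\rho(m)\to1$. By monotonicity, $\rho(cN)\sim\rho(N)$ for every $c>0$. Taking $m=cN$ in~\eqref{eq:main}, and then $c\to0$, gives $\liminf N\Delta_N/\rho(N)\geq\frac12$.

For the matching upper bound we use $y\log y\leq(y-1)+\frac12(y-1)^2+\frac12|y-1|^3$. This follows from Taylor's formula for $y\geq1$, and from the power series in $1-y$ for $0\leq y\leq1$. The variance of $n_j$ is $\mu_j(1-p_j)$, and its fourth central moment is at most $3\mu_j^2+\mu_j$. For $\mu_j\geq1$, Cauchy--Schwarz then gives $\E|n_j-\mu_j|^3\leq2\mu_j^{3/2}$. With $y=n_j/\mu_j$ we find
\begin{equation}\label{eq:Ej2}
E_j\leq\tfrac12(1-p_j)+\mu_j^{-1/2}\qquad(\mu_j\geq1).
\end{equation}
Fix $K\geq1$ and let $N$ be large. At most $\rho(N)$ indices $j\geq1$ have $\mu_j\geq K$. Use~\eqref{eq:Ej2} for these and for $j=0$, and~\eqref{eq:Ej} for the others. This yields
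\[
N\Delta_N\leq\mu_0^{-1/2}+\big(\tfrac12+K^{-1/2}\big)\rho(N)+\sum_{j\geq1:\,\mu_j<K}\eta(\mu_j).
\]
For $\mu<K$, the explicit form of $\eta$ gives $\eta(\frac\mu{2K})\leq\frac{1+\log2}2\,\eta(\mu)\leq\frac67\,\eta(\mu)$. The last sum is therefore at most $7\big(\rho(N)-\rho(\frac N{2K})\big)=o(\rho(N))$. Let $N\to\infty$, and then $K\to\infty$.

The hypothesis on $\rho$ holds, for instance, whenever $\chi$ is finite. A constant smaller than $2$ in~\eqref{eq:main}, used with $m=cN$ and $c$ small, would then contradict the asymptotics just proved.
\end{proof}

\section{Finite rank and the exact asymptotics}

We now assume $1\leq r=r(X)<\infty$ and determine how far Theorem~\ref{th:CS} is from an equality, first in the constant and then in the scaling. For $A\subset\R$, let $\Gamma(A)$ be the additive group generated by $A-A$.

\begin{defn}\label{def:lambda}
For $y_0,\dots,y_r\in\chi$, let $\iota(y_0,\dots,y_r)$ be the index of $\Gamma(\{y_0,\dots,y_r\})$ in $\Gamma(\chi)$ if the $y_i$ are affinely independent, and $0$ otherwise. With $X_0,\dots,X_r$ iid copies of $X$, put
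\[
\lambda(X):=\left(\frac{\E\big[\iota(X_0,\dots,X_r)^2\big]}{(r+1)!}\right)^{1/r}\in(0,\infty].
\]
\end{defn}

For a lattice variable of finite variance this is $\Var(X)/h^2$. When $\lambda(X)<\infty$, the limit below is a routine multivariate form of Takano's theorem~\cite{Takano}, which also rests on a local limit theorem. Definition~\ref{def:lambda} allows the same formula to cover every law of finite rank.

\begin{thm}\label{th:limit}
If $X$ has finite entropy and rank $1\leq r<\infty$, then
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\Big(H(T_N)-\frac r2\log(2\pi eN)\Big)=\frac r2\log\lambda(X).
\end{equation}
Fix an atom $x_0$. The limit is finite if and only if $\Gamma(\chi)$ is finitely generated and the coordinate vector $\xi\in\Z^r$ of $X-x_0$, in a basis of this group, is square-integrable. In that case $\lambda(X)^r=\det\Cov(\xi)$.
\end{thm}

\begin{proof}
We begin with the description of $\lambda$. If $\Gamma(\chi)$ is not finitely generated, all its finitely generated subgroups have infinite index, and $\lambda=\infty$. Otherwise $\Gamma(\chi)\cong\Z^r$, and $\iota(X_0,\dots,X_r)=|\det(V_0,\dots,V_r)|$, where $V_i=(1,\xi_i)\in\Z^{r+1}$. If $\xi$ is square-integrable, expanding the squared determinant gives the classical identity
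\[
\E\big[\det(V_0,\dots,V_r)^2\big]=(r+1)!\,\det\E[V_0V_0^{\mathsf T}]=(r+1)!\,\det\Cov(\xi).
\]
Conversely, suppose that $\lambda<\infty$, and fix affinely independent atoms $y_0,\dots,y_r$. Restrict the expectation to the event that $X_l=y_l$ for all $l\neq i$. This shows that the $i$-th barycentric coordinate of $\xi$ with respect to these atoms is square-integrable. As $i$ is arbitrary, so is $\xi$.

Next we prove~\eqref{eq:limit} for $\lambda<\infty$. In the notation of Theorem~\ref{th:LLT}, let $\phi_N$ be the density of $(S_N-N\E\xi+U)/\sqrt N$, where $U$ is independent and uniform on $[-\frac12,\frac12)^r$. Its differential entropy is $h(\phi_N)=H(T_N)-\frac r2\log N$. Its covariance tends to $\Sigma$, so the Gaussian maximum-entropy bound gives $\limsup h(\phi_N)\leq h(\varphi_\Sigma)$. By Theorem~\ref{th:LLT}, $\phi_N\to\varphi_\Sigma$ uniformly, and $\phi_N\leq C$ for some constant $C$. Fatou's lemma for $\phi_N\log(C/\phi_N)\geq0$ gives $\liminf h(\phi_N)\geq h(\varphi_\Sigma)$. Since $h(\varphi_\Sigma)=\frac r2\log(2\pi e\lambda)$, this case is complete.

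Finally, let $\lambda=\infty$. Take a finite $A\subset\chi$ of rank $r$, put $q=\Pr(X\in A)$, and let $X^A$ be $X$ conditioned on $A$, with sums $T^A_n$. As in~\cite[Lemma 8]{CS}, condition on which summands fall outside $A$ and on their values. For $0<q'<q$, at least $q'N$ summands lie in $A$ with probability $1-O(1/N)$. Since $H(T_n^A)$ is non-negative and non-decreasing in $n$,
\[
H(T_N)\geq\big(1-O(1/N)\big)\,H\big(T^A_{\lceil q'N\rceil}\big).
\]
By the case already proved, and letting $q'\to q$, the lower limit of the sequence in~\eqref{eq:limit} is at least $\frac r2\log(q\lambda(X^A))$. Now let $A$ increase to $\chi$. Then $q\to1$, and the index of each fixed subgroup in $\Gamma(A)$ increases to its index in $\Gamma(\chi)$. By monotone convergence, $q^{r+1}\lambda(X^A)^r\to\lambda(X)^r=\infty$.
\end{proof}

Together with the monotonicity in Corollary~\ref{cor:sum}, this gives bounds on both sides. For any $m$ with $\rho(m)=r$, and for all $N\geq0$,
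\[
\frac r2\log\frac{N+m+1}{m+1}\leq H(T_N)\leq\frac r2\log\big(2\pi e\,\lambda(X)\,(N+m+1)\big).
\]

When $\lambda(X)=\infty$, the coefficient $r/2$ may or may not be exact. To decide, fix affinely independent atoms $x_0,\dots,x_r$ and define the random vector $\zeta\in\Q^r$ by
\[
X=x_0+\sum_{j=1}^r\zeta^{(j)}(x_j-x_0).
\]
We write $|\cdot|$ for the maximum norm.

\begin{thm}\label{th:scaling}
Let $X$ have finite entropy and rank $1\leq r<\infty$. Then $H(T_N)\sim\frac r2\log N$ if and only if the following holds. For every $\varepsilon>0$ and all sufficiently large $n$, there is a positive integer $q\leq n^\varepsilon$ such that
\begin{equation}\label{eq:criterion}
\Pr\big(q\zeta\notin\Z^r\ \text{ or }\ |\zeta|>n^{1/2+\varepsilon}\big)\leq\frac1n .
\end{equation}
\end{thm}

If $\Gamma(\chi)$ is finitely generated, a single $q$ clears all denominators, and the condition says that $\E|\zeta|^a<\infty$ for all $0<a<2$. The proof of necessity uses level sets of the characteristic function and their sumsets, a method due to Hal\'asz~\cite{Halasz}.

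\begin{proof}
\emph{Sufficiency.} By Corollary~\ref{cor:sum}, only an upper bound is needed. Fix $0<\varepsilon<\frac12$. For $k\geq k_0$, let $q_k$ be the integer given by~\eqref{eq:criterion} for $n=2^k$, and put
\[
A_k=\{z\in q_k^{-1}\Z^r:|z|\leq2^{k(1/2+\varepsilon)}\}.
\]
Then $\Pr(\zeta\notin A_k)\leq2^{-k}$ and $\log\#A_k=O(k)$. Take $N$ large and $l=\lceil(1+\varepsilon)\log_2N\rceil$. Split $\zeta=\zeta'+\zeta''$, where $\zeta'=\zeta\,\mathbf 1_{A_l}(\zeta)$.

Let $J=\min\{j\geq0:\zeta\in A_{l+j}\}$. We have $\Pr(J>j)\leq2^{-l-j}$, so $\E J\leq2^{1-l}$. By~\eqref{eq:maxent},
\[
H(\zeta'')\leq H(J)+\sum_{j\geq1}\Pr(J=j)\log\#A_{l+j}=O(l2^{-l})=o(1/N).
\]
The sum of $N$ copies of $\zeta''$ thus has entropy $o(1)$. For the other part,
\[
\E|\zeta'|^2\leq2^{k_0(1+2\varepsilon)}+\sum_{k=k_0}^{l-1}2^{-k}\,2^{(k+1)(1+2\varepsilon)}=O(2^{2\varepsilon l}).
\]
Each coordinate of the sum of $N$ copies of $q_l\zeta'$ is therefore an integer variable of variance $O(N2^{4\varepsilon l})=O(N^{1+6\varepsilon})$. Subadditivity of entropy and~\eqref{eq:maxent} give $H(T_N)\leq\frac r2(1+6\varepsilon)\log N+O(1)$, and $\varepsilon$ is arbitrary.

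\emph{Necessity.} Let $K$ be the compact group of characters of the discrete group $(\Q/\Z)^r$, written additively. On $\R^r\times K$, let $\nu$ be the product of Lebesgue measure and Haar probability measure, and put $R_a=[-a,a]^r\times K$. A point $\theta=(t,\omega)$ defines the character $\theta(z)=e^{2\pi i\,t\cdot z}\omega(z)$ of $\Q^r$. Integrating first over $\omega$ and then over $t$ shows that
\begin{equation}\label{eq:orth}
\int_{R_{1/2}}\theta(z)\,d\nu(\theta)=\mathbf 1_{\{z=0\}} .
\end{equation}
Let $Y=\zeta_1-\zeta_2$ be the difference of two independent copies of $\zeta$, and set $\|\theta\|=(\E|1-\theta(Y)|^2)^{1/2}$. This function is continuous, even and subadditive, and $|\E\,\theta(\zeta)|^2=1-\frac12\|\theta\|^2$. Each standard basis vector is an atom of $Y$, so $\|\theta\|\geq c|t|$ on $R_{1/2}$ for some $c>0$. For $0<\delta<\frac12$, the set
\[
B=\{\theta\in R_{1/2}:\|\theta\|\leq c\delta\}
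\]
is thus a compact symmetric neighborhood of $0$ contained in $R_\delta$.

By Jensen's inequality and~\eqref{eq:orth},
\[
e^{-H(T_N)}\leq\sum_z\Pr(T_N=z)^2=\int_{R_{1/2}}\big(1-\tfrac12\|\theta\|^2\big)^Nd\nu\leq\nu(B)+e^{-Nc^2\delta^2/2}.
\]
Choose $N=\lceil\delta^{-2}\log^2(1/\delta)\rceil$ and let $\delta\to0$. By hypothesis the left side is $\delta^{r+o(1)}$, while the last term is smaller than any power of $\delta$. Hence
\[
M:=\nu(R_{2\delta})/\nu(B)\leq\delta^{-o(1)} .
\]

Let $K_0$ be the subgroup of $K$ generated by the projection of $B$. It is open, so it has finite index $q$. The set $P=[-\delta,\delta]^r\times K_0$ contains $B$ and has measure $(2\delta)^r/q$, so $q\leq M$. We claim that
\begin{equation}\label{eq:onP}
\|\theta\|\leq3Mc\delta\qquad\text{for all }\theta\in P.
\end{equation}
First, every $\theta\in P$ can be reached from $0$ by steps in $B$ without leaving $P$. Indeed, small steps move the first coordinate freely within the cube, and from a point $(0,\omega)\in P$ every step in $B$ stays in $P$. Define the length of a point as the least number of elements of $B$ with that sum, and let $L$ be the length of $\theta$. Along the path the length changes by at most one per step, so $P$ contains points of lengths $0,3,\dots,3\lfloor L/3\rfloor$. The translates of $B$ by these points are disjoint and lie in $R_{2\delta}$. Therefore $\lfloor L/3\rfloor+1\leq M$, and subadditivity gives~\eqref{eq:onP}.

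For fixed $y\in\Q^r$, the average of $\theta(y)$ over $P$ is zero unless $\omega(y)=1$ for all $\omega\in K_0$. In the latter case $qy\in\Z^r$, because $qK\subset K_0$, and the average equals $\prod_j\frac{\sin(2\pi\delta y_j)}{2\pi\delta y_j}$. This is below $\frac12$ when $|y|>1/\delta$. So the average of $|1-\theta(y)|^2$ over $P$ is at least $1$ whenever $qy\notin\Z^r$ or $|y|>1/\delta$. Averaging the square of~\eqref{eq:onP} over $P$, and keeping only the event $\zeta_2=0$, we obtain
\[
p_{x_0}\Pr\big(q\zeta\notin\Z^r\ \text{ or }\ |\zeta|>1/\delta\big)\leq9M^2c^2\delta^2 .
\]
With $\delta=n^{-1/2-\varepsilon}$ we have $q\leq M\leq n^{o(1)}$, and~\eqref{eq:criterion} follows for large $n$.
\end{proof}

\section{Conclusion}

For every discrete real law of finite entropy, the growth found in~\cite{CS} takes place step by step and obeys the explicit bound~\eqref{eq:main}. Any countable torsion-free abelian group embeds in $\R$, so the results also apply to such groups. In particular, \eqref{eq:main} holds on $\Z^d$ with the same constants for every $d$.

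The effective rank gives no upper bound when the atoms satisfy rational relations, as the last example of Appendix~\ref{app:examples} shows. We have also not found the best form of the lower bound at finite $N$. For instance, we do not know whether $\Delta_N\geq\kappa(N)/(2N)$ always holds; Theorem~\ref{th:main} gives this with $4$ in place of $2$.

\appendix

\section{Examples of entropy growth}\label{app:examples}

\subsection{A strict improvement of the constant}

Let $X$ be uniform on $\{0,1,\sqrt2,1+\sqrt2\}$. Then $r=2$ and $\xi$ is uniform on $\{0,1\}^2$, so $\lambda(X)^2=1/16$. The first and last atoms have the same sum as the two middle ones, which rules out an incommensurable partition into two pairs. Theorem~\ref{th:CS} must therefore use one pair and one singleton, and the formula of~\cite{CS} gives $\lambda_1^2=\frac14\cdot\frac23\cdot\frac12\cdot\frac14=1/48$.

\subsection{Products of random integers}

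Let $\Pr(Z=k)=2^{-k}$ for $k\geq1$, and put $X=\log Z$. Then $H(T_N)$ is the entropy of the product $Z_1\cdots Z_N$. The rank is infinite and the atoms satisfy many relations. Write $\Pi(s)$ for the number of primes up to $s$, and $L=\log_2N$.

The atoms $0$ and $\log\ell$, for $\ell$ prime, are affinely independent, so $\rho(m)\geq\Pi(\log_2m)$ by Lemma~\ref{lem:eff}. Apply~\eqref{eq:main} to $\Delta_n$ with $m=cn$, sum over $n\leq N$, and take $c$ arbitrarily small. Using the prime number theorem, we find
\[
H(T_N)\geq(1-o(1))\,\frac{\log2}2\int_0^L\Pi(s)\,ds .
\]
Conversely, the exponent of a prime $\ell$ in the product has mean and variance $O(2^{L-\ell})$. By~\eqref{eq:maxent}, its entropy is at most $\frac{\log2}2(L-\ell)+O(1)$ for $\ell\leq L$, and the primes $\ell>L$ contribute $O(1)$ in total. Since $\sum_{\ell\leq L}(L-\ell)=\int_0^L\Pi(s)\,ds$, the two bounds agree:
\[
H(Z_1\cdots Z_N)\sim\frac{(\log N)^2}{4\log2\,\log\log N}.
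\]

\subsection{Polynomial growth in rank one}

Fix $0<\alpha<1$, and let $p_j$ be proportional to $(j+1)^{-1/\alpha}$ for $j\geq0$. Let $\mathbf n=(n_j)$ be the vector of counts in $N$ draws from this law. Since $\sum_{j\geq1}\eta(mp_j)$ is of order $m^\alpha$ for $m\geq1$, summing~\eqref{eq:twosided} shows that $H(\mathbf n)$ is of order $N^\alpha$.

Now choose distinct primes $\ell_j>2^j$, and let $X=1/\ell_j$ with probability $p_j$. This variable is bounded and has finite entropy and rank one. The sum $T_N=\sum_jn_j/\ell_j$ determines each $n_j$ modulo $\ell_j$, and so determines $n_j$ whenever $2^j\geq N$. Thus
\[
H(\mathbf n)-O(\log^2N)\leq H(T_N)\leq H(\mathbf n),
\]
and $H(T_N)$ is of order $N^\alpha$. Finite rank and finite variance therefore imply no logarithmic upper bound.

\section{The incommensurability rank as a dimension}\label{app:rank}

We recall the definition in~\cite{CS}. Take disjoint non-empty sets $\chi_1,\dots,\chi_k\subset\R$, none equal to $\{0\}$. They are incommensurable if any two sums of elements of their union, with equally many terms and the same value, have the same subtotal from each $\chi_j$. For $|\chi|\geq2$, the incommensurability rank of $\chi$ is the largest $k$ for which $\chi$ contains such a family, with each $\chi_j$ inside an arithmetic progression and at least one $\chi_j$ not a singleton. We read it as $\infty$ if $k$ is unbounded.

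\begin{lem}
For $|\chi|\geq2$, the incommensurability rank of $\chi$ equals the rank $r(\chi)$ of Definition~\ref{def:rank}.
\end{lem}

\begin{proof}
Let $x_0,\dots,x_k\in\chi$ be affinely independent, with $k\geq1$, and labeled so that $x_j\neq0$ for $j\geq1$. A sum of a given number of these atoms determines their multiplicities. Hence $\{x_0,x_1\},\{x_2\},\dots,\{x_k\}$ is a family of the required kind.

Conversely, given such a family with $|\chi_1|\geq2$, choose distinct $x_0,x_1\in\chi_1$ and non-zero $x_j\in\chi_j$ for $j\geq2$. Suppose that integers $c_j$ satisfy $\sum_jc_j=0$ and $\sum_jc_jx_j=0$. Separating positive and negative coefficients gives two equal sums with equally many terms. Incommensurability forces $c_jx_j=0$, and so $c_j=0$, for $j\geq2$. Then $c_1=-c_0$ and $c_0(x_0-x_1)=0$. All $c_j$ vanish, so $x_0,\dots,x_k$ are affinely independent.
\end{proof}

In particular, the rank never exceeds $\dim_\Q{\rm span}_\Q(\chi)$. The examples to the contrary in~\cite[Appendix A.2]{CS} overlook some relations. For instance, the family $\{1\},\{\pi\},\{1+\pi\},\{\sqrt2,2\sqrt2\}$ is not incommensurable, because the triples $(1,\pi,2\sqrt2)$ and $(1+\pi,\sqrt2,\sqrt2)$ have the same sum. This does not affect Theorem~\ref{th:CS}.

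\end{document}
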